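# Compliant Gaussian Process based Tracking Control of Euler-Lagrange Systems under Unmeasured Contact Forces

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model lets a robot track accurately with low feedback gains, and low gains keep it compliant in contact. However, contact defeats learning. Without a force sensor, a push and a model error leave the same trace in the data, and a controller that learns the push will fight it.

We show that the two can be separated during operation. An unknown Euler-Lagrange system is subject to an arbitrary bounded, Hölder continuous force, which may persist forever and may react to the motion after any positive delay. We construct a Gaussian Process based controller that approaches the exact-model computed torque law, up to the unidentifiable zero point of the force. The gains are prescribed and may be arbitrarily low. Learning is driven by random torque pulses that may be arbitrarily small compared with the force. When the model variance triggers the pulses, finitely many suffice for any ultimate bound and any confidence level. For smooth kernels, a random schedule gives a cumulative squared deviation of order $\sqrt T$ up to logarithms, which is optimal. Every deterministic controller with bounded states has a worst-case deviation linear in $T$.

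## 1 Introduction

Computed torque control (CTC) of an Euler-Lagrange (EL) system cancels the dynamics with a model and leaves the remainder to feedback. A better model permits lower gains, and a robot with low gains yields when a person pushes it. Beckers, Kulić and Hirche [1] pursued this goal with Gaussian Process regression (GPR), using the mean for compensation and the variance to set the gains. Later work added event-triggered online learning [2], vanishing tracking errors [3], structure-preserving models [4] and nonparametric adaptive laws [5].

These guarantees rest on data that describe the system itself, up to noise. The same holds for force observers built on GPR [6]. A contact force is biased, lasts for an unknown time and responds to the motion. A learning controller absorbs it into the model and then works against it, so the robot becomes stiff although its gains are low. Suspending learning during contact requires knowing when contact occurs. It also leaves the model untrained in the states to which only contact leads.

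In this article, we ask whether an unknown EL system can be made accurate and compliant while it is being pushed. Random inputs are a classical remedy for arbitrary noise in linear regression [7]. They give $\sqrt T$ regret for unknown linear systems with adversarial disturbances and strongly convex costs [8]. For nonlinear systems, the $\sqrt T$ bound of [9] assumes Gaussian disturbances, and recent robust identification results assume zero-mean or sparse ones [10].

Closest to our estimator are the bandit methods [11,12]. They remove an adversarial bias from linear and kernel regression by randomizing the evaluation point. A compliant robot cannot choose that point, because the force that biases the label also moves the state. This displacement blurs the fine structure of the unknown function, a difficulty familiar from nonparametric instrumental variable regression [13].

**Contributions:** We introduce a probing signal on dyadic time scales and a matching instrumental variable for GPR. The displacement then causes only a small *relative* error, uniformly over all functions (Lemma 1). From this we derive a control law that learns the inertia and all other dynamics without a force sensor, contact-free training or an exciting reference (Theorem 1). We prove that its rate is optimal up to logarithms for smooth kernels, and that both randomization and the reaction delay are necessary (Theorem 2). To the best of our knowledge, these are the first guarantees of vanishing compliance error for a nonparametric model learned under persistent unmeasured contact.

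## 2 Preliminaries and Definitions

We consider fully actuated EL systems

$$H(q)\ddot q+b(x)=u+d(t),\qquad x=(q,\dot q)\in\mathbb R^{2n}.\tag{1}$$

The vector $b$ collects Coriolis, potential and friction forces. Both $H$ and $b$ are unknown and locally Lipschitz, and $H=H^\top\succeq h_1I$ with $h_1>0$. No growth bound is imposed. The controller measures $q,\dot q,\ddot q$ exactly and does not measure the contact force $d$.

The letters $C,c$ denote positive constants. They may depend on the dimension, the gains, the nominal model, the initial error and the bounds assumed below. They do not depend on the particular plant or force, or on the parameters $m,T,\delta,\sigma,\epsilon,\tau$.

**Assumption 1.** There are $D,\tau>0$ and $\alpha\in(0,1]$ such that $\|d(t)\|\le D$, and $\|d(t)-d(t')\|\le D|t-t'|^\alpha$ for $|t-t'|\le1$. The value $d(t)$ is determined by randomness independent of the controller and by the random numbers that the controller has drawn up to time $t-\tau$.

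Thus the force may be chosen with full knowledge of the plant, the control algorithm and the motion up to time $t-\tau$.

A constant force produces the same motion as a constant term in $b$. As with a force sensor, a zero point must therefore be set. We use

$$\bar d(t)=\int w_t(t')\,d(t')\,dt',\tag{2}$$

where $w_t$ is a given probability density on $[t-L,t]$, $L\ge1$, with $w_t\le C$ and $\|w_t-w_{t'}\|_{L^1}\le C|t-t'|$. A bar always denotes this average, and signals vanish at negative times. One choice is the moving average over a long window. If the weights are placed on intervals known to be free of contact, then $\bar d=0$.

**Assumption 2.** The reference $q_d$ and its first two derivatives are bounded, and $\ddot q_d$ is Lipschitz.

Let $e=q-q_d$, and let $K_p,K_d$ be arbitrary symmetric positive definite gains. With the exact model one would apply

$$u^*=H(q)a_c+b(x)-\bar d,\qquad a_c=\ddot q_d-K_d\dot e-K_pe.\tag{3}$$

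For any input $u$, the *compliance error* $\Delta=u-u^*$ satisfies

$$H(q)(\ddot e+K_d\dot e+K_pe)=d-\bar d+\Delta.\tag{4}$$

If $\Delta=0$, the system tracks perfectly when left alone and yields exactly as prescribed when pushed. A stiff controller has a large $\Delta$ even when $e$ is small. The cumulative error is $\mathcal R_T=\int_0^T\|\Delta\|^2dt$.

### 2.1 Gaussian Process Regression

Let $k$ be a kernel on $\mathbb R^{2n}$ with reproducing kernel Hilbert space $\mathcal H$ and features $\phi(x)=k(\cdot,x)$. Let $H_0,b_0$ be a locally Lipschitz nominal model, possibly zero. The closed ball $\Omega\subset\mathbb R^{2n}$ below is specified in Section 4, independently of $B$.

**Assumption 3.** The map $\phi$ is Lipschitz and $\|\phi(x)\|\le1$. On $\Omega$, every entry of $H-H_0$ and of $b-b_0$ agrees with an element of $\mathcal H$ of norm at most $B$.

We identify the entries with these elements. For a noise parameter $\sigma\ge1$, define

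$$\gamma_m=\max_{x_1,\dots,x_m\in\Omega}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{ij}\big),\qquad \Gamma=\sigma^2+\gamma_m.\tag{5}$$

An estimate $\hat f$ of a scalar entry $f$ with nominal value $f_0$ is stored together with an operator $A$ on $\mathcal H$. Initially $\hat f=f_0$ and $A=\sigma^2I$. Given a point $x$, a label $y$ and an *instrument* $Z\in\mathcal H$, we update

$$A^+=A+Z\otimes Z,\qquad \hat f^+=\Pi\big[\hat f-\varrho\,(A^+)^{-1}Z\big],\qquad \varrho=\hat f(x)-y.\tag{6}$$

Here $\Pi$ projects onto $\{\|\hat f-f_0\|\le B\}$ in the norm $\|g\|_{A^+}=\langle g,A^+g\rangle^{1/2}$. For $Z=\phi(x)$ and without $\Pi$, this is ordinary GPR with posterior covariance $\sigma^2A^{-1}$.

Let $g=\hat f-f$. Expanding the square, as in the analysis of the online Newton step [14], gives

$$\|g^+\|_{A^+}^2\le\|g\|_A^2+\langle Z,g\rangle^2-2\varrho\langle Z,g\rangle+\varrho^2\|Z\|^2_{(A^+)^{-1}}.\tag{7}$$

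The projection also ensures $\|g\|\le2B$, so all model errors are uniformly bounded and Lipschitz.

## 3 Gaussian Process Model

Training data are generated by adding a probing torque $u_p$ to the input. In this section, the remaining input may come from any causal controller with the following property.

**Property 1.** As long as $\|u_p\|\le1$, the state stays in $\Omega$, $\|u\|\le C$, and $u-u_p$ is Lipschitz in time with constant $C$ between model updates.

Fix a budget of $m\ge2$ probes and an amplitude $\epsilon\in(0,1]$. Set

$$
\begin{gathered}
J=\lceil\log_2m\rceil,\qquad \lambda=c_1\epsilon/\sqrt J,\qquad \theta=c_2\min\{\tau,(\epsilon/J)^{1/\alpha}\},\\
s_i=2^{-i}\theta,\qquad Q_i=\lambda\operatorname{diag}(s_i^2I,\,s_iI),\qquad i=0,\dots,J.
\end{gathered}\tag{8}
$$

The constants $c_1,c_2\le1/4$ are chosen sufficiently small, in this order.

*Inertia reading.* Within a time $\theta s_J$, apply $n$ separate torque pulses of height $\epsilon$, one along each axis. Since $d$ is continuous, each pulse makes $\ddot q$ jump by $\epsilon$ times a column of $H^{-1}$. Inversion gives a matrix $\check H$ with $\|\check H-H(q)\|\le Cs_J\le C/m$ throughout the reading.

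*Probe.* A probe of level $l\in\{0,\dots,J-1\}$ starts at a time $t_0$ and ends at $t^+=t_0+s_l$. Its stages are the intervals $[t^+-s_i,\,t^+-s_{i+1})$ for $i=l,\dots,J-1$.

At the start of stage $i$, draw $\xi_i=(\xi_i',\xi_i'')\sim\mathcal N(0,I_{2n})$. Let $\pi(t)=\lambda(16\xi_i'-10\xi_i'')$ on the first half of the stage and $\pi(t)=\lambda(14\xi_i''-16\xi_i')$ on the second half. Then

$$\int_{\text{stage }i}\big((t^+-t)\pi(t),\ \pi(t)\big)\,dt=Q_i\xi_i.\tag{9}$$

The probe opens with an inertia reading, which replaces the beginning of the first stage. For the rest of the stages, $u_p=\check H\pi$.

If $\|\xi_i\|>4\sqrt{nJ}$, the probe is *aborted*: $\pi$ is not applied in this or any later stage. Since $\mathbb E\,e^{\|\xi_i\|^2/4}=2^n$, this has probability at most $m^{-2}$. For small $c_1$ we always have $\|u_p\|\le\epsilon$.

At $t^+$ we record $x^+=x(t^+)$, $u$ and $\ddot q$, and take a second reading $\check H^+$. The label is

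$$y=u(t^+)-\check H^+\ddot q(t^+)=b(x^+)-d(t^+)+O(1/m).\tag{10}$$

*Instrument.* With $\xi\sim\mathcal N(0,I_{2n})$, define smoothing operators by $S_Jg=g$ and $S_ig(p)=\mathbb E\,S_{i+1}g(p+Q_i\xi)$. Put

$$\psi_i(p,\xi)=S_{i+1}\phi(p+Q_i\xi)-S_i\phi(p),\qquad \omega_i(g,p)^2=\mathbb E\langle\psi_i(p,\xi),g\rangle^2 .$$

Thus $\omega_i(g,p)$ measures the variation of $g$ near $p$ at scale $i$. Let

$$\zeta_i(x,a)=\big(q+s_i\dot q+\tfrac12s_i^2a,\ \dot q+s_ia\big)$$

be the state predicted $s_i$ ahead under constant acceleration $a$. During a probe, take $a=\ddot q(t_0^-)$ and $p_i=\zeta_i(x(t^+-s_i),a)$. The instrument is

$$Z=\sum_{i=l}^{J-1}\psi_i(p_i,\xi_i).\tag{11}$$

It is a discrete counterpart of the stochastic integral in Clark's representation [15]. Each term is centered at a prediction from the *measured* state, so it accounts for the displacement caused by the force up to that stage.

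*Update.* A probe occupies the slot $[t_0,t_0+1)$, and the model is updated at $t_0+1/2$.

- The entries of $\hat H$ are updated by (6) at $x(t_0)$, with the first reading as label, the instrument $\phi(x(t_0))$ and an operator $A_H$.
- Unless the probe was aborted, the entries of $\hat b$ are updated at $x^+$, with the label (10), the instrument (11) and an operator $A_b$.

The controller is *idle* at times $t\ge1$ that lie in no slot begun earlier. Probes start only at idle times.

For the analysis, we continue an aborted probe virtually. From the aborted stage on, set $p_{i+1}=p_i+Q_i\xi_i$, with fresh Gaussian vectors for the later stages, and set $x^+=p_J$. Let $\mathbb E_0$ denote expectation given the force's own randomness and all draws preceding $\xi_l$.

**Lemma 1.** Let $g\in\mathcal H$ be fixed at the start of a probe, and let $\mu^2=\mathbb E_0\langle Z,g\rangle^2$. Then $\mathbb E_0Z=0$, $\mu\ge\omega_l(g,p_l)$, and

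$$g(x^+)=S_lg(p_l)+\langle Z,g\rangle+R+\langle\chi,g\rangle,\qquad \mathbb E_0R^2\le\mu^2/64,\tag{12}$$

where $\chi\in\mathcal H$ does not depend on $g$ and $\|\chi\|\le C/m$.

**Proof.** Shifting the Gaussian density gives

$$S_ig(p+Q_iv)-S_ig(p)=\mathbb E\big[\langle\psi_i(p,\xi),g\rangle\,(e^{v^\top\xi-\|v\|^2/2}-1)\big].$$

The last factor has second moment $e^{\|v\|^2}-1$. Cauchy-Schwarz therefore yields the Chapman-Robbins bound

$$|S_ig(p+Q_iv)-S_ig(p)|\le2\|v\|\,\omega_i(g,p),\qquad\|v\|\le1.\tag{13}$$

Next we bound the displacement. By Property 1 and Assumption 1, the signal $H^{-1}(u-u_p+d-b)$ is $\alpha$-Hölder during the probe, so it stays within $C\theta^\alpha$ of $a$. Before any abort, $\|H^{-1}u_p-\pi\|$ is at most $C\theta$ outside the reading. During the reading, which lasts $\theta s_J$, it is at most $C$. Hence

$$\int_{\text{stage }i}\|\ddot q-a-\pi\|\,dt\le C\theta^\alpha s_{i+1}.$$

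With $s=t^+-t$, the prediction $(q+s\dot q+s^2a/2,\ \dot q+sa)$ has time derivative $(s(\ddot q-a),\ \ddot q-a)$. By (9), for small $c_2$,

$$p_{i+1}=p_i+Q_i\xi_i+Q_{i+1}v_{i+1},\qquad\|v_{i+1}\|\le\frac{C\theta^\alpha}{\lambda}\le\frac1{16\sqrt J}.\tag{14}$$

In virtual stages, $v_{i+1}=0$. In all cases $\|x^+-p_J\|\le Cs_J$.

The point $p_i$ is determined before $\xi_i$ is drawn. The terms of (11) are thus martingale differences, so $\mathbb E_0Z=0$ and

$$\mu^2=\sum_{i=l}^{J-1}\mathbb E_0\,\omega_i(g,p_i)^2\ge\omega_l(g,p_l)^2.$$

Inserting (14) into (11) and regrouping gives (12) with

$$R=\sum_{i=l+1}^{J-1}\big[S_ig(p_i)-S_ig(p_i-Q_iv_i)\big],\qquad\chi=\phi(x^+)-\phi(p_J-Q_Jv_J).$$

By (13) and (14), $|R|\le(8\sqrt J)^{-1}\sum_i\omega_i(g,p_i)$, which implies $\mathbb E_0R^2\le\mu^2/64$. Finally, $\|\chi\|\le Cs_J$ because $\phi$ is Lipschitz. ∎

### 3.1 Model error

Write $\tilde H=\hat H-H$ and $\tilde b=\hat b-b$ for the current errors, and let $\zeta_i(t)=\zeta_i(x(t),\ddot q(t^-))$. For $i<J$, define the local error and its computable variance by

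$$
\begin{aligned}
\mathcal E_i(t)&=\|\tilde H(x(t))\|^2+\sum_{h=1}^n\omega_i(\tilde b_h,\zeta_i(t))^2,\\
\Sigma_i(t)&=\|\phi(x(t))\|^2_{A_H^{-1}}+\mathbb E_\xi\|\psi_i(\zeta_i(t),\xi)\|^2_{A_b^{-1}}.
\end{aligned}
$$

The next lemma takes the place of the usual GPR error bound [16], which does not apply to the labels (10).

**Lemma 2.** Let at most $m$ probes be started at causally chosen times $t_j$ with levels $l_j$. There is a constant $C_0$ such that

$$\mathbb E\sum_j\mathcal E_{l_j}(t_j)\le C_0\Gamma,\qquad\mathbb E\sum_j\Sigma_{l_j}(t_j)\le C_0\Gamma.\tag{15}$$

Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathcal E_i(t)\le C_0\Gamma\,\Sigma_i(t)/\delta\quad\text{for all idle }t\text{ and all }i<J.\tag{16}$$

**Proof.** See Appendix A.

## 4 Tracking control with GPR

We first fix the operating region. Let $z=(e,\dot e)$ and $V=z^\top Pz$, where

$$M^\top P+PM=-I,\qquad M=\begin{bmatrix}0&I\\-K_p&-K_d\end{bmatrix}.$$

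Put $\eta=[0\ \ I]Pz$ and $\beta=\|P\|/h_1$. Choose $V_0\ge V(z(0))$ so that $V\ge V_0$ implies $\|z\|\ge8\beta D+2$. Let $\Omega$ contain every state whose error at some time satisfies $V\le V_0+2$.

With the current model, the force at a past time $t'$ is estimated by $\hat d(t')=(\hat H\ddot q+\hat b-u)(t')$. Let $\hat c(t)$ be the average (2) of $\hat d$, projected onto the ball of radius $D+2\sqrt nB$. The control law is

$$u=\hat H(x)a_c+\hat b(x)-\hat c+u_p+u_f,\qquad u_f=-\kappa\,(V-V_0)_+\,\eta,\tag{17}$$

with $\kappa$ given in Lemma 3. It contains no algebraic loop in $\ddot q$. The safeguard $u_f$ prevents escape while the model is poor. It acts only outside $\{V\le V_0\}$, a set that the ideal closed loop never leaves. Both $u_f$ and $u_p$ are counted in $\Delta$.

Let $\Lambda=J/(\lambda\theta^2)$. This factor is $O(\log^{3/2+2/\alpha}m)$, with polynomial dependence on $1/\epsilon$ and $1/\tau$.

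**Theorem 1 (Compliant CTC-GPR).** Let Assumptions 1–3 hold. For any positive definite gains and any $\epsilon\in(0,1]$, the law (17) keeps the state in $\Omega$ and satisfies $\|u_p\|\le\epsilon$.

**(a) Ultimate bound.** Let $\delta\in(0,1)$ and $\vartheta=2C_0\Gamma/(\delta m)$. Whenever the controller is idle and $\Sigma_i(t)\ge\vartheta$ for some $i$, start a probe of the smallest such level, until $m$ probes are used. With probability at least $1-\delta$,

$$\|\Delta(t)\|\le r:=\frac{C\Lambda\Gamma}{\delta\sqrt m}$$

for all $t\ge0$ outside a bounded set of measure at most $Cm$.

**(b) Cumulative error.** Let $T=m$. On $[0,T]$, run a Poisson clock of rate $\rho=\Lambda\sqrt{\Gamma/T}$. Start a probe of uniformly random level whenever it rings at an idle time. Then

$$\mathbb E\,\mathcal R_T\le C\Lambda\sqrt{\Gamma T}.$$

The proof uses two further lemmas. By (3) and (17), $\Delta=\Delta_0+u_f$ with

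$$\Delta_0=\tilde Ha_c+\tilde b-(\hat c-\bar d)+u_p.\tag{18}$$

While the state is in $\Omega$, we have $H\preceq h_2I$ and $\|\Delta_0\|\le\Delta_{\max}$, with constants independent of $\kappa$.

**Lemma 3.** For $\kappa=h_2\Delta_{\max}^2/(2h_1^2)$, the law (17) has Property 1. Moreover, for every $T$,

$$\int_0^T\mathbf 1\{V>V_0\}\,\big(1-4\beta^2\|\Delta_0\|^2\big)\,dt\le0.\tag{19}$$

**Proof.** Between switching times, the closed loop is a Volterra integro-differential equation with locally Lipschitz right-hand side, so it has a unique local solution. By (4),

$$\dot V=-\|z\|^2+2\eta^\top H^{-1}(d-\bar d+\Delta_0+u_f).$$

If $V\ge V_0$, the force contributes at most $4\beta D\|z\|\le\|z\|^2/2$. The term with $\Delta_0$ is at most $\|z\|^2/4+4\beta^2\|\Delta_0\|^2$, and the term with $u_f$ is nonpositive. Thus

$$\dot V\le-1+4\beta^2\|\Delta_0\|^2\qquad\text{if }V\ge V_0.\tag{20}$$

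If $V_0+1\le V\le V_0+2$, we also have

$$\dot V\le-2+2\|\eta\|\Delta_{\max}/h_1-2\kappa\|\eta\|^2/h_2\le-1.$$

Hence $V\le V_0+1$ for all time, so $x\in\Omega$ and both $u$ and $\ddot q$ are bounded. Between updates, $\hat c$ is Lipschitz because $\hat d$ is bounded and $w_t$ is Lipschitz in $L^1$. The other terms of $u-u_p$ are Lipschitz functions of $(t,x)$. This proves Property 1. Integrating the derivative of $(V-V_0)_+$ and using (20) gives (19). ∎

Lemma 2 controls only Gaussian averages around predicted states. We now pass to the actual trajectory. Call $t$ *quiet* if $[t-L-1,t]\subset[1,\infty)$ meets no slot. With $N$ probes, the times that are not quiet have measure at most $(N+1)(L+2)$.

**Lemma 4.** Let $F(t)=m^{-1}+\mathcal E_0(t)^{1/2}+\sum_{i<J}\mathcal E_i(t-s_i)^{1/2}$. At every quiet time,

$$\|\Delta_0(t)\|\le CF(t)+\frac{C}{\lambda\theta^2}\int_{t-L}^tF(t')\,dt'.\tag{21}$$

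**Proof.** On $[t-L-1,t]$ the model is constant and $\ddot q$ is $\alpha$-Hölder. Let $g$ be an entry of $\tilde b$, and define its local offset by $o(t')=S_0g(\zeta_0(t'-\theta))$. We show that $g(x(t'))$ is close to $o(t')$, and then that $o$ varies little.

Fix $t'\in[t-L,t]$ and put $p_i=\zeta_i(t'-s_i)$. Taylor's formula gives

$$\|Q_i^{-1}(x(t')-p_i)\|\le C\theta^\alpha/\lambda\le1/16.$$

Since $Q_{i+1}^{-1}Q_i$ has operator norm $4$, it follows that $\|Q_{i+1}^{-1}(p_{i+1}-p_i)\|\le1/2$.

The ball $\|\xi\|\le1/8$ has Gaussian measure at least $c$. By Chebyshev's inequality, it contains a point $\xi$ with

$$|S_{i+1}g(p_i+Q_i\xi)-S_ig(p_i)|\le C\omega_i(g,p_i).$$

For this point, $p_i+Q_i\xi=p_{i+1}+Q_{i+1}v$ with $\|v\|\le1$. For $i\le J-2$, (13) therefore gives

$$|S_{i+1}g(p_{i+1})-S_ig(p_i)|\le C\omega_i(g,p_i)+2\omega_{i+1}(g,p_{i+1}).$$

Also $|S_{J-1}g(p_{J-1})-g(x(t'))|\le C/m$, since $g$ is Lipschitz. Summation over $i$ yields

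$$|g(x(t'))-o(t')|\le CF(t').\tag{22}$$

Next, divide $[t-L,t]$ into equal intervals of length between $c\lambda\theta^2/2$ and $c\lambda\theta^2$. For small $c$ and $t_1,t_2$ in one such interval,

$$\|Q_0^{-1}(\zeta_0(t_1-\theta)-\zeta_0(t_2-\theta))\|\le Cc+C\theta^\alpha/\lambda\le1.$$

By (13), $|o(t_1)-o(t_2)|\le2F(t_1)$. The oscillation of $o$ on the interval is thus at most four times the mean of $F$ there. Adding these bounds, the oscillation of $o$ on $[t-L,t]$ is at most $C(\lambda\theta^2)^{-1}\int_{t-L}^tF$.

Together with (22) and $w_t\le C$, this bounds $\|\tilde b(x(t))-\overline{\tilde b}(t)\|$ by the right side of (21).

Finally, $\hat d=d+\tilde b+\tilde H\ddot q$, and $\bar d+\overline{\tilde b}$ lies in the ball used to define $\hat c$. Hence

$$\|\hat c-\bar d-\overline{\tilde b}\|\le\|\overline{\tilde H\ddot q}\|\le C\int_{t-L}^tF.$$

Since $\|\tilde Ha_c\|\le CF(t)$ and $u_p(t)=0$, the claim follows from (18). ∎

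**Proof (Theorem 1).** Boundedness is Lemma 3. Let $N$ be the number of probes.

(a) By (15), $\vartheta\,\mathbb EN\le C_0\Gamma$, so $\mathbb P\{N=m\}\le\delta/2$. If $N<m$, then $\Sigma_i(t)<\vartheta$ for all $i$ and all $t\ge1$ outside the slots. Apply (16) with $\delta/2$. With probability at least $1-\delta$, all these times satisfy

$$\mathcal E_i(t)\le C\Gamma^2/(\delta^2m).$$

Lemma 4 then gives $\|\Delta_0\|\le r$ at every quiet time. The remaining times form a bounded set $E$ of measure at most $Cm$.

If $8\beta^2r^2>1$, the claim follows from the boundedness of $\Delta$ after enlarging $C$. Otherwise, (19) shows that $\{t:V>V_0\}$ has measure at most $8\beta^2\Delta_{\max}^2|E|$. This set is also bounded, because after $\sup E$, (20) gives $\dot V\le-1/2$ whenever $V\ge V_0$. Outside this set and $E$, we have $\|\Delta\|=\|\Delta_0\|\le r$.

(b) At most $m$ probes can start in $[1,T]$, and $\mathbb EN\le\rho T$. The compensation formula for the Poisson process and (15) give

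$$\frac\rho J\,\mathbb E\int_{[0,T]\cap\text{idle}}\sum_{i<J}\mathcal E_i(t)\,dt=\mathbb E\sum_j\mathcal E_{l_j}(t_j)\le C_0\Gamma.$$

Square (21), apply Cauchy-Schwarz to the integral and to the sum in $F$, and integrate over the quiet times. At all other times use $\|\Delta_0\|\le\Delta_{\max}$. This yields

$$\mathbb E\int_0^T\|\Delta_0\|^2dt\le C\big(1+\rho T+\Lambda^2\Gamma/\rho\big)\le C\Lambda\sqrt{\Gamma T}.$$

Since $\|u_f\|\le C\,\mathbf 1\{V>V_0\}$, (19) gives $\int_0^T\|u_f\|^2\le C\int_0^T\|\Delta_0\|^2$. ∎

**Remark 1.** Since $M$ is Hurwitz, part (a) bounds the ultimate effect of $\Delta$ on $z$ by $Cr$. In particular, if contact ceases, then $\limsup_{t\to\infty}\|z(t)\|\le Cr$. The controller also acts as a force sensor. The error of $\hat d-\hat c$ as an estimate of $d-\bar d$ is (18) with $\ddot q$ in place of $a_c$ and without $u_p$, so it obeys the same bounds.

### 4.1 Design guidelines

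The gains are chosen for the desired compliance, and $\epsilon$ for the disturbance that a user tolerates. No relation between $\epsilon$ and $D$ is required. Accuracy is set by the budget $m$.

For $\sigma=1$, the information gain is $O(\log m)$ for kernels of finite rank and $O(\log^{2n+1}m)$ for the squared exponential kernel [16, Theorem 5]. It is subadditive under sums of kernels. A finite-rank part covers rigid-body dynamics, and a kernel given on $\Omega$ can be extended by projection onto $\Omega$. For sums of these smooth kernels, up to logarithms,

$$r=O(m^{-1/2}),\qquad\mathbb E\,\mathcal R_T=O(\sqrt T).$$

The errors vanish for *every* kernel in Assumption 3. To see this, project the features onto the span of those of an $h$-net of $\Omega$. Each Gram matrix splits into a part of rank at most $Ch^{-2n}$ and a part of trace at most $Cmh^2$. Hence

$$\gamma_m\le C\big(h^{-2n}\log m+mh^2/\sigma^2\big).$$

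Taking $\sigma^2=h^{-2n}=m^{n/(2n+1)}$ gives $\Gamma\le Cm^{n/(2n+1)}\log m$. Thus $r\to0$ and $\mathbb E\,\mathcal R_T=o(T)$.

## 5 Illustration and Lower Bounds

### 5.1 An unknown spring

The limits of learning under contact already appear in the system

$$\ddot q+k_sq=u+d,\tag{23}$$

where only $k_s\in[0,\bar k]$ is unknown and $\bar k>0$. Let $q_d$ be smooth, periodic and nonconstant, let $z(0)=0$, and let (2) be the moving average over $[t-L,t]$. Theorem 1 applies with any admissible kernel whose space contains the linear functions on $\Omega$.

A competing controller may know $T$ and use unbounded inputs. We require only that, given its random numbers, $\ddot q=u+f$ has a unique nonanticipating solution for each continuous net force $f$.

**Theorem 2.** For all sufficiently large $T$, the following hold.

**(a)** Suppose a deterministic controller keeps $\|x\|\le R_x$ for all systems (23) when $d=0$. Then some $k_s$ and some force fixed in advance give $\mathcal R_T\ge cT$, where $c$ depends on $R_x$.

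**(b)** For every randomized controller, some $k_s$ and some force fixed in advance give $\mathbb E\,\mathcal R_T\ge c\sqrt{T/\log T}$.

In both cases the force satisfies Assumption 1 with $\alpha=1$.

**Proof.** Write $\mathcal Le=\ddot e+K_d\dot e+K_pe$ and $\mathcal Md=d-\bar d$, so that $\Delta=\mathcal Le-\mathcal Md$. Let $\|\cdot\|_T$ be the norm of $L^2[0,T]$. With zero initial values, $\mathcal M$ and $\mathcal L^{-1}$ are bounded uniformly in $T$. The frequency response $1-(1-e^{-i\omega L})/(i\omega L)$ of $\mathcal M$ vanishes only at $\omega=0$. Hence, for some $c_0>0$ and large $T$,

$$\|\mathcal Mq_d\|_T\ge c_0\sqrt T.\tag{24}$$

For (a), let $k_*=\min\{\bar k,D/R_x\}$. Run the controller with $k_s=k_*$ and $d=0$. Call the motion $q$ and the error $\Delta'$, so that $q=q_d+\mathcal L^{-1}\Delta'$.

Now take $k_s=0$ and the fixed signal $d=-k_*q$, which is admissible. The net force is the same, and therefore so is the motion. The new error is

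$$\Delta''=\Delta'+k_*\mathcal Mq_d+k_*\mathcal M\mathcal L^{-1}\Delta'.$$

By (24), $\|\Delta''\|_T+C\|\Delta'\|_T\ge k_*c_0\sqrt T$, which proves (a). Part (b) is proved in Appendix B. ∎

**Remark 2.** A force that reacts without delay can equal $-k_*q(t)$ in every realization. The proof of (a) then applies to randomized controllers as well, so $\tau>0$ is necessary. An instantaneous, time-invariant reaction has to be regarded as part of $b$.

### 5.2 Discussion

Theorem 2(a) covers variable gains, adaptive laws, online GPR and probing signals, whenever they are deterministic and keep the state bounded. In Theorem 1(a), the model variance therefore schedules random probes, whereas in [1] it schedules gains.

The results have several limitations. We use exact measurements, known bounds and pulses whose duration shrinks with $m$. Impacts are excluded, and (1) is affine in $\ddot q$, while [1] allows a general dependence. The constants and logarithmic factors are not optimized, and no simulations are reported. For kernels of finite smoothness, the errors vanish, but we do not claim that the exponents are optimal.

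## Conclusion

An unknown EL system can learn its dynamics while an unmeasured force acts on it, and can attain a prescribed compliant response with arbitrarily low gains. Arbitrarily small random pulses suffice, because the instrument (11) turns the displacement caused by the force into a small relative error. For smooth kernels, the resulting cumulative error is optimal up to logarithms. Without randomization, its worst-case time average cannot vanish for any controller with bounded states.

## Appendix A. Proof of Lemma 2

Let $\ell(A)=\log\det(\sigma^{-2}A)$. An update increases $\ell$ by $\log(1+\|Z\|^2_{A^{-1}})$. For $\|Z\|\le1$,

$$\|Z\|^2_{(A^+)^{-1}}\le\tfrac12,\qquad\|Z\|^2_{(A^+)^{-1}}\le\|Z\|^2_{A^{-1}}\le2\big(\ell(A^+)-\ell(A)\big).\tag{A.1}$$

*Inertia.* Let $g$ be an entry of $\tilde H$. Here $Z=\phi(x(t_j))$ and $|\langle Z,g\rangle-\varrho|\le C/m$. By (7) and (A.1),

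$$\|g^+\|^2_{A_H^+}\le\|g\|^2_{A_H}-\varrho^2/2+C/m^2.$$

Hence $\|g\|^2_{A_H}\le C\sigma^2$ at all times, and $\sum_j\|\tilde H(x(t_j))\|^2\le C\sigma^2$. Also, (A.1) gives $\sum_j\|\phi(x(t_j))\|^2_{A_H^{-1}}\le4\gamma_m$. With Cauchy-Schwarz, this proves the inertia parts of (15) and (16).

*Size of the instruments.* Since $\phi$ is Lipschitz, $\|\psi_i(p,\xi)\|\le C\lambda s_i(1+\|\xi\|)$. Thus $\mathbb E_0\|Z\|^4\le C$, and $\|Z\|\le1$ for completed probes if $c_2$ is small.

Multiply (12) by $\langle Z,g\rangle$ and take expectations. This gives

$$\mathbb E_0\big[g(x^+)\langle Z,g\rangle\big]\ge\tfrac78\mu^2-\mu\,\big(\mathbb E_0\langle\chi,g\rangle^2\big)^{1/2}.\tag{A.2}$$

Cauchy-Schwarz on the left side yields

$$\mathbb E_0\langle Z,g\rangle^2\le3\,\mathbb E_0\big[g(x^+)^2+\langle\chi,g\rangle^2\big].\tag{A.3}$$

*Information gain.* Build a deterministic operator $G=\sigma^2I+\sum_{i\le m}\phi(x_i)\otimes\phi(x_i)$ by choosing each $x_i\in\Omega$ to maximize the current posterior variance. These maxima do not increase, so (A.1) gives

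$$\ell(G)\le2\gamma_m,\qquad\max_{x\in\Omega}\|\phi(x)\|^2_{G^{-1}}\le4\gamma_m/m.$$

Sum (A.3) over the images under $G^{-1/2}$ of an orthonormal basis of $\mathcal H$. Since $x^+\in\Omega$ unless the probe is aborted,

$$\mathbb E_0\|Z\|^2_{G^{-1}}\le(12\gamma_m+C)/m.$$

By monotonicity and concavity of $\log\det$, the final operator satisfies $\ell(A_b)\le\ell(G)+\sum_j\|Z_j\|^2_{G^{-1}}$. Therefore

$$\mathbb E\,\ell(A_b)\le C\Gamma.\tag{A.4}$$

Let $\iota_j$ be the increase of $\ell(A_b)$ at probe $j$. Orthogonality of the terms of (11), the bound (A.1) and the abort probability $m^{-2}$ give

$$\mathbb E_0\|\psi_l(p_l,\xi_l)\|^2_{A_b^{-1}}\le\mathbb E_0\|Z\|^2_{A_b^{-1}}\le2\,\mathbb E_0\iota_j+C/m.$$

Since $p_l=\zeta_l(t_j)$, summation and (A.4) prove the second bound in (15).

*Removal of the force.* Let $g=\tilde b_h$ before probe $j$. By (10), the residual is

$$\varrho=g(x^+)+d_h(t^+)+O(1/m),\qquad|\varrho|\le C.$$

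For an aborted probe, define $\varrho$ by the same formula without the last term. Because $\theta<\tau$, the value $d_h(t^+)$ is fixed under $\mathbb E_0$. It is therefore uncorrelated with $Z$, and (A.2) gives

$$\mathbb E_0\big[\langle Z,g\rangle^2-2\varrho\langle Z,g\rangle\big]\le-\tfrac34\mu^2+C/m.$$

The expression in brackets is at least $-\varrho^2$. Restricting it to completed probes thus raises its mean by at most $C/m^2$.

Let $U_j$ be the value of $\|\tilde b_h\|^2_{A_b}$ after probe $j$. By (7), (A.1) and Lemma 1,

$$\mathbb E_0U_j\le U_{j-1}-\tfrac34\,\omega_{l_j}(g,\zeta_{l_j}(t_j))^2+C\,\mathbb E_0\iota_j+C/m.\tag{A.5}$$

Since $U_0\le\sigma^2B^2$, summation and (A.4) prove the first bound in (15).

Now sum (A.5) only until $U_j$ first reaches a level $U$. This gives $\mathbb P\{\max_jU_j\ge U\}\le C\Gamma/U$. Finally,

$$\omega_i(g,p)^2\le\|g\|^2_{A_b}\,\mathbb E_\xi\|\psi_i(p,\xi)\|^2_{A_b^{-1}},$$

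so a union bound over the $n$ entries proves (16). ∎

## Appendix B. Proof of Theorem 2(b)

As in lower bounds for adaptive linear control [17], we show that a controller with small error gathers too little information to distinguish two systems.

Let $W$ be an $n$-dimensional Brownian motion independent of the controller. Let $\nu'$ solve $(\partial_t+1)^2\nu'=\varsigma\dot W$ with zero initial values. Let $\nu$ equal $\nu'$ until $\|\nu'\|+\|\dot\nu'\|$ reaches a small constant $\nu_0\le D/2$, and stay constant afterwards.

Gaussian tail bounds on unit intervals show that stopping before $T$ has probability at most $CT\exp(-c\nu_0^2/\varsigma^2)$. We take $\varsigma=c/\sqrt{\log T}$ so that this is at most $0.01$. With a small constant $c_3$, put

$$q^\nu=q_d+\mathcal L^{-1}\mathcal M\nu,\qquad k_*^2=c_3\varsigma/\sqrt T,\qquad\Theta_0=c_0k_*\sqrt T/4.$$

The signals $q^\nu$ and $\dot q^\nu$ are uniformly bounded. Consider two experiments.

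- **Experiment 0:** $k_s=0$ and $d=\nu$. The net force is $f=\nu$.
- **Experiment 1:** $k_s=k_*$ and $d=\nu+k_*q^\nu$. The net force is $f=\nu+h$, where $h=k_*(q^\nu-q)$.

For large $T$, both systems and both forces are admissible. The forces are independent of the controller.

Suppose that $\mathbb E\,\mathcal R_T\le\Theta_0^2/4$ in both experiments. Then each has a *good event*, of probability at least $0.74$, on which $\nu=\nu'$ on $[0,T]$ and $\|\Delta\|_T\le\Theta_0$.

The statistic

$$\Theta=\|\mathcal Le-\mathcal Mf\|_T=\|\Delta+k_s\mathcal Mq\|_T$$

is the same function of $f$ and the controller's random numbers in both experiments. On the good event of Experiment 0, $\Theta\le\Theta_0$.

In Experiment 1,

$$q-q^\nu=\mathcal L^{-1}(\Delta+k_*\mathcal Mq^\nu).\tag{B.1}$$

On its good event, this gives $\|q-q_d\|_T\le C(\nu_0+k_*)\sqrt T$. For small $\nu_0$ and large $T$, (24) implies $\|\mathcal Mq\|_T\ge\frac34c_0\sqrt T$. Hence $\Theta\ge2\Theta_0$.

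The operator $(\partial_t+1)^2\mathcal L^{-1}$ is also bounded uniformly in $T$. On the same event, (B.1) therefore gives

$$\|(\partial_t+1)^2h\|_T\le Ck_*^2\sqrt T<\varsigma/10$$

for small $c_3$.

Define $f'$, with zero initial values, by $(\partial_t+1)^2f'=\varsigma\dot W+(\partial_t+1)^2h$, where the last term is switched off once its $L^2$ norm reaches $\varsigma/10$. This drift is adapted, and $f'=f$ on the good event.

By Girsanov's theorem, the law of $f'$ has relative entropy at most $1/200$ with respect to that of $\nu'$, both taken jointly with the controller's random numbers. Pinsker's inequality bounds their total variation distance by $1/20$. However, the event $\{\Theta\le\Theta_0\}$ has probability at least $0.74$ for $\nu'$ and at most $0.26$ for $f'$. This is a contradiction.

Hence $\mathbb E\,\mathcal R_T>\Theta_0^2/4\ge c\sqrt{T/\log T}$ in one of the experiments. Fixing a suitable realization of $\nu$ completes the proof. ∎
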